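# ENLARGED ENVELOPES CHARACTERIZE UNIFORM LIMIT THEOREMS FOR EXCHANGEABLE SEQUENCES WITH A GIVEN MARGINAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pollard (1986) observed that a badly behaved class of functions can sometimes be controlled by enlarging its envelope. We determine how far this device reaches, for a countable class on a standard Borel space whose members have bounded means under a law $P$. For $0<\alpha<1/2$, the directing measure of every exchangeable sequence with marginal $P$ can be estimated, uniformly over the class, at the almost-sure rate $n^{-\alpha}$ if and only if some envelope in $\mathcal L^{1/(1-\alpha)}(P)$ controls the symmetrized sums over all finite sequences of points. The empirical measure then attains the rate. Uniform covering numbers determine the best exponent. For classes of sets, the exact condition is a moment condition on a local Vapnik–Červonenkis dimension. The uniform strong law holds for all such sequences if and only if, outside a null set, the class is an integrable function times a universal Glivenko–Cantelli class. The conditional central limit theorem has the analogous description, with a square-integrable function and a universal Donsker class. We also characterize the classes that are Euclidean for some integrable envelope.

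*Keywords and phrases:* empirical process; envelope; Euclidean class; uniform covering number; exchangeable sequence; universal Donsker class; factorization; moment condition.

## §1. Introduction

Many uniform limit theorems have two hypotheses: a distribution-free bound on the size of a class of functions, and a moment condition on an envelope. This paper proves that hypotheses of this form are necessary as well as sufficient, once the conclusion is required to survive conditioning. The envelope that does the job need not be the smallest one, and the main task is to construct it.

Let $\mathcal F$ have envelope $F$, meaning that $|f|\le F$ for all $f\in\mathcal F$. For $r=1,2$ and a finite measure $Q$ with $0<QF^r<\infty$, let $N_r(\varepsilon,Q,\mathcal F)$ be the least number of $\mathcal L^r(Q)$ balls of radius $\varepsilon(QF^r)^{1/r}$, centered in $\mathcal F$, that cover $\mathcal F$. The class is *Euclidean*$(A,V)$ for $F$ if $N_1(\varepsilon,Q,\mathcal F)\le A\varepsilon^{-V}$ for all such $Q$ and all $0<\varepsilon\le1$.

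Pollard (1986, Section 3) pointed out that enlarging $F$ makes these bounds easier to satisfy. The subsets of the positive integers do not form a Vapnik–Červonenkis (VC) class, yet they are Euclidean for the envelope $2^x$. The price is a stronger moment condition on the sampling law $P$. His example raises two questions. For which pairs $(\mathcal F,P)$ does a suitable envelope exist? How small can its moment be?

A moment condition always proves more than a theorem about independent sampling from $P$. The next definition identifies the surplus.

**(1.1) Definition.** A *conditioning* of $P$ is a random probability measure $Q$ with $\mathbb EQ=P$. A sample from $Q$ is a sequence $\xi_1,\xi_2,\dots$ that, given $Q$, is independent with common law $Q$. Its empirical measures are denoted by $P_n$.

The conditional law of an observation given any auxiliary variable is a conditioning. So is a draw from any prior with mean $P$. By de Finetti's theorem, samples from conditionings are exactly the infinite exchangeable sequences with marginal $P$.

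If $G\ge0$ and $PG<\infty$, then $QG<\infty$ almost surely. Every theorem that needs only a moment condition therefore holds under every conditioning. We prove the converse for almost-sure rates $n^{-\alpha}$ with $0<\alpha<1/2$, for the uniform strong law, for the central limit theorem, and for polynomial covering bounds. In each case the moment condition comes from an envelope. For rates the converse applies to all estimators, including those that know the prior.

Earlier exact results lie at two extremes. For a single law, the criteria of Giné and Zinn (1984) and Talagrand (1987) involve the behavior of the class on random samples. For all laws at once there are the theories of Dudley (1987), Giné and Zinn (1991), Dudley, Giné and Zinn (1991), and van Handel (2013), in which the class must be bounded up to additive constants. Between these extremes, Zinn (1977) obtained central limit theorems from operators of type 2, and van der Vaart (1996) obtained them by cutting the sample space into pieces. Berti, Pratelli and Rigo (2004) and Davezies, D'Haultfœuille and Guyonvarch (2021) proved uniform limit theorems for exchangeable data. We know of no earlier result that recovers an enlarged envelope from such a limit theorem.

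The construction has two steps. The first (Section 3) adapts the factorization method of Nikishin (1970) and Maurey (1974). Either a separation argument produces an envelope, or independent obstructions can be superposed to form one bad conditioning. The second step, needed for the strong law and the central limit theorem, removes a single $P$-null set that accounts for all remaining bad laws. It uses the modulus of Fuglede (1957) and a duality theorem of Ambrosio, Di Marino and Savaré (2015).

Throughout, $\mathcal X$ is a standard Borel space and $\mathcal F=\{f_1,f_2,\dots\}$ is a countable class of real, $P$-integrable functions with $\sup_{\mathcal F}|Pf|<\infty$. The last condition can always be arranged by centering. Envelopes are measurable and may take the value $\infty$, with the conventions $f/\infty=0$ and $0\cdot\infty=0$. Write
$$F_0=\sup_{\mathcal F}|f|,\qquad \|\nu\|=\sup_{\mathcal F}|\nu f|.$$
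The measure-theoretic facts needed for the second step are collected in Section 6.

## §2. Statement of the results

Let $\sigma_1,\sigma_2,\dots$ be independent random signs. For $1\le p\le2$, say that an envelope $F$ has *type $p$* if
$$\mathbb E\sup_{\mathcal F}\Big|\sum_{i\le m}\sigma_if(x_i)\Big|\le\Big(\sum_{i\le m}F(x_i)^p\Big)^{1/p}$$
for every finite sequence $x_1,\dots,x_m$, repetitions allowed. The definition involves no sampling law. Every envelope has type 1. An *estimator* $\hat Q_n$ is a measurable function of $\xi_1,\dots,\xi_n$ with values in $\mathbb R^{\mathcal F}$.

**(2.1) Theorem.** *Let $0<\alpha<1/2$ and $p=1/(1-\alpha)$. The following are equivalent.*

*(i) For every conditioning $Q$ of $P$, $\|P_n-Q\|=O(n^{-\alpha})$ almost surely.*

*(ii) For every conditioning $Q$ of $P$ there are estimators, which may depend on the law of $Q$, with $\|\hat Q_n-Q\|=O(n^{-\alpha})$ almost surely.*

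*(iii) There is a $G\ge0$ with $PG<\infty$ such that the rate in (i) holds under independent sampling from every law $Q$ with $QG<\infty$.*

*(iv) The class has an envelope $F$ of type $p$ with $PF^p<\infty$.*

Covering numbers, taken relative to a freely chosen envelope, identify the best exponent.

**(2.2) Corollary.** *For $0<\alpha<1/2$, let $\mathrm H(\alpha)$ be the assertion that there are a constant $A$ and an envelope $F$ with $PF^{1/(1-\alpha)}<\infty$ for which*
$$\sup_Q\log N_2(\varepsilon,Q,\mathcal F)\le A\varepsilon^{-1/\alpha}\qquad\text{for }0<\varepsilon\le1.$$
*If the conditions of Theorem 2.1 hold at $\alpha$, then $\mathrm H(\beta)$ holds for all $0<\beta<\alpha$. If $\mathrm H(\alpha)$ holds, then those conditions hold at every $0<\beta<\alpha$.*

For classes of sets there is no loss in the exponent. Call a measurable $D:\mathcal X\to[1,\infty]$ a *dimension function* if every non-empty finite set $S$ shattered by the class satisfies $\operatorname{card}S\le\max_SD$. Equivalently, the class has VC dimension at most $d$ on each set $\{D\le d\}$.

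**(2.3) Corollary.** *For a countable class of indicator functions and $0<\alpha<1/2$, the conditions of Theorem 2.1 hold if and only if some dimension function satisfies*
$$PD^{\alpha/(1-\alpha)}<\infty .$$
*In that case $n^\alpha\|P_n-Q\|\to0$ almost surely for every conditioning.*

The next theorem treats the two ends of the scale. A class is *Glivenko–Cantelli* for a law $Q$ if $\|P_n-Q\|\to0$ almost surely under independent sampling from $Q$. It is *Donsker* for $Q$ if $\sqrt n(P_n-Q)$ converges in distribution in $\ell^\infty(\mathcal F)$ to a tight limit. Either property is *universal* if it holds for every law on $\mathcal X$.

**(2.4) Theorem.** *Let "good" mean Glivenko–Cantelli when $p=1$ and Donsker when $p=2$. In each case the following are equivalent.*

*(i) For every conditioning $Q$ of $P$, almost surely $\mathcal F$ is good for $Q$.*

*(ii) There is a $G\ge0$ with $PG<\infty$ such that $\mathcal F$ is good for every law $Q$ with $QG<\infty$.*

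*(iii) There is an envelope $F\ge1$ with $PF^p<\infty$ such that $\{f/F:f\in\mathcal F\}$ is universally good.*

*When $p=1$, the envelope may be taken equal to $1\vee F_0$ outside a $P$-null set. When $p=2$, it may be taken to have type 2, and then $\sup_Q\log N_2(\varepsilon,Q,\mathcal F)\le A\varepsilon^{-2}$ for an absolute constant $A$.*

The last bound is necessary but not sufficient, since covering numbers alone do not characterize universal Donsker classes (Dudley 1987). The final theorem answers the existence question for Euclidean classes.

**(2.5) Theorem.** *Suppose $PF_0<\infty$, and let $V>0$. The following are equivalent.*

*(i) For every conditioning $Q$ of $P$, almost surely $\mathcal F$ can be covered by $O(\delta^{-V})$ balls of radius $\delta$ in $\mathcal L^1(Q)$ as $\delta\to0$.*

*(ii) The class is Euclidean$(A,V)$ for some $A$ and some envelope $F$ with $PF<\infty$.*

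*The equivalence persists if $V$ is left unspecified in (ii) and allowed to depend on the realization of $Q$ in (i).*

These theorems do not characterize independent sampling from the single law $P$. Examples 4.1 and 4.4 show the difference, and Example 4.2 gives a case where it disappears.

## §3. Optimal envelopes

Each of the quantitative bounds above can be written as $\rho(\mu)\le\mu G$, where $\rho(\mu)$ measures the size of the class under a finite measure $\mu$. Put $\Phi=(f_1,f_2,\dots):\mathcal X\to\mathbb R^{\mathbb N}$.

**(3.1) Definition.** A *gauge* is a map $\rho$ from the finite measures on $\mathcal X$ into $[0,\infty]$ such that

(a) $\rho(c\mu)=c\rho(\mu)$ for $c\ge0$, and $\rho(\mu)\le\rho(\mu')$ when $\mu\le\mu'$;

(b) $\rho(\mu)\le\liminf\rho(\mu_m)$ whenever the images of $\mu_m$ under $\Phi$ converge weakly to the image of $\mu$.

For example, the Euclidean property corresponds to
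$$\kappa_V(\mu)=\sup\Big\{k^{1/V}\min_{i\ne j}\mu|g_i-g_j| : k\ge2,\ g_1,\dots,g_k\in\mathcal F\Big\}.$$
This is a gauge because each $|g_i-g_j|$ is a non-negative continuous function of $\Phi$.

Define the *cost* of a gauge under $P$ by
$$M=\sup\Big\{\sum_{i\le k}\rho(\mu_i): k\ge1,\ \mu_1+\dots+\mu_k\le P\Big\}.$$

**(3.2) Theorem.** *Let $\rho$ be a gauge with cost $M$.*

*(i) If $M<\infty$, there is a measurable $G:\mathcal X\to[0,\infty]$ with $PG=M$ and $\rho(\mu)\le\mu G$ for every finite measure $\mu$. No function with the second property has a smaller integral.*

*(ii) If $M=\infty$, then for each $0<\eta<1$ there is a conditioning with $(1-\eta)P\le Q\ll P$ and $\rho(Q)=\infty$ almost surely.*

*(iii) If $P$ has no atoms, then $M$ is the supremum of $\sum_i\rho(P|_{A_i})$ over finite measurable partitions $\{A_i\}$. Here $P|_A$ is the unnormalized restriction of $P$ to $A$.*

Part (iii) answers the second question of Section 1. To find the smallest possible moment, cut the space into pieces, measure the class separately on each piece, and maximize the total.

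An arbitrary property that survives conditioning need not follow from a moment condition.

**(3.3) Example.** Let $P\{k\}=2^{-k}$ for $k\ge1$, and consider the property $\liminf_k2^kQ\{k\}<\infty$. By Fatou's lemma it holds almost surely for every conditioning. Given $G\ge0$ with $PG<\infty$, choose positive $c_k\to\infty$ with $\sum c_k2^{-k}(1+G(k))<\infty$. The law proportional to $c_k2^{-k}$ integrates $G$ but lacks the property. □

This reflects the failure of modulus duality at exponent one, studied by Honzlová Exnerová et al. (2021). It is the reason why Theorem 2.4 needs both steps of the construction.

## §4. Applications and Examples

**(4.1) Example.** Take the finite subsets of $\{1,2,\dots\}$, a countable version of Pollard's example. Let $P$ have masses $w_1\ge w_2\ge\dots>0$.

The class is Euclidean$(1,V)$ for $F(k)=2^{k/V}$, because the subsets of $\{1,\dots,k\}$ approximate every member within $2^{-(k+1)/V}QF$. To see that this choice cannot be improved, let $\mu_k$ put mass $w_k-w_{k+1}$ at each of $1,\dots,k$. These measures sum to $P$, and
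$$\sum_k\kappa_V(\mu_k)\ge\sum_k2^{k/V}(w_k-w_{k+1})\ge(1-2^{-1/V})\sum_k2^{k/V}w_k .$$
Thus an integrable envelope with exponent $V$ exists if and only if $\sum2^{k/V}w_k<\infty$.

A dimension function can be at most $d$ on at most $d$ points, so $D(k)=k$ is optimal. The rate $n^{-\alpha}$ therefore survives conditioning if and only if $\sum k^{\alpha/(1-\alpha)}w_k<\infty$. When $w_k$ is proportional to $k^{-1/(1-\alpha)}$, the series diverges. Under independent sampling the rate still holds almost surely, by the bound
$$\mathbb E\|P_n-P\|\le\sum_k\min\{2w_k,\sqrt{w_k/n}\}=O(n^{-\alpha})$$
and the bounded-differences inequality. Yet there is a prior with mean $P$ under which no estimator attains that rate almost surely.

The class is Donsker exactly when $\sum\sqrt{w_k}<\infty$ (Durst and Dudley 1980). By Cauchy–Schwarz, $G(k)=w_k^{-1/2}$ then serves in Theorem 2.4. □

**(4.2) Example.** The empirical characteristic function corresponds to the functions $\cos tx$ and $\sin tx$ on $\mathbb R$, for rational $|t|\le1/2$. Put $\varphi_Q(t)=(Q|e^{itx}-1|^2)^{1/2}$, and let $\bar\varphi_Q$ be its non-decreasing rearrangement on $[0,1]$. Marcus (1981) proved that the class is Donsker for $Q$ if and only if
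$$I(Q)=\int_0^{1/2}\frac{\bar\varphi_Q(u)}{u\sqrt{\log(1/u)}}\,du<\infty .$$

A concavity argument due to Fernique shows that this condition survives conditioning. Jensen's inequality gives $\mathbb E\varphi_Q\le\varphi_P$. Since $\int_0^u\bar\varphi_Q$ is the infimum of $\int_E\varphi_Q$ over subsets $E$ of $[0,1]$ with measure $u$, we get $\mathbb E\int_0^u\bar\varphi_Q\le\int_0^u\bar\varphi_P$. The weight in $I$ is decreasing, so $\mathbb EI(Q)\le I(P)$.

By Theorem 2.4, every law for which this central limit theorem holds satisfies a moment condition that by itself guarantees the theorem. For this class the envelope method loses nothing, even under independent sampling. □

**(4.3) Example.** Suppose the uniform strong law holds for every exchangeable sequence with marginal $P$. Then it holds for every *stationary* sequence with marginal $P$, the limit $Q$ being the marginal of the ergodic component.

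To see this, take $F$ from Theorem 2.4. Van Handel (2013, Theorem 1.3) proved that a countable, uniformly bounded, universal Glivenko–Cantelli class on a standard Borel space has finite $\mathcal L^1$ bracketing numbers under every law. Apply this to $\{f/F\}$ and the law with $Q$-density $F/QF$. It follows that $\mathcal F$ has finite $\mathcal L^1(Q)$ bracketing numbers whenever $QF<\infty$. Almost every ergodic component has such a marginal, and the ergodic theorem applied to the brackets gives uniform convergence.

In particular, finite bracketing numbers under $P$ are necessary for a uniform strong law that survives conditioning. □

**(4.4) Example.** Convex polygons with rational vertices are Donsker for the uniform law on the unit square (Bolthausen 1978). Condition on the distance from the center. Each $Q$ is a non-atomic law on a circle, and polygons that closely enclose the sample give $\|P_n-Q\|=1$. No moment condition can account even for the strong law in this example. By Theorem 2.1, for each $0<\alpha<1/2$ there is a prior with uniform mean under which no estimator attains the rate $n^{-\alpha}$ almost surely. □

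## §5. Proofs

The letter $C$ denotes a finite constant that may change from line to line. We begin with a device for turning a random measure into a conditioning.

**(5.1) Lemma.** *Let $\mu$ be a random measure with $\mu\mathcal X\le1$ and $\mathbb E\mu\le P/2$. There is a conditioning $Q\ge\mu$ with $Q-\mu\ll P$.*

*Proof.* Take $Q=\mu+(1-\mu\mathcal X)(P-\mathbb E\mu)/(1-\mathbb E\mu\mathcal X)$. □

**Proof of Theorem 3.2**

(i) If $\rho(\mu)\le\mu G$ for all $\mu$, then $M\le PG$. It remains to construct a $G$ with $PG\le M$.

We first find a finite $G_0\ge0$ with $PG_0\le M$ such that
$$\rho(hP)\le P(hG_0)\qquad\text{for all bounded }h\ge0, \tag{5.2}$$
where $hP$ is the measure with density $h$. If $M=0$, take $G_0=0$. Otherwise let $K\subset L^\infty(P)$ consist of the finite sums $\sum h_i$ with $h_i\ge0$ and $\sum\rho(h_iP)\ge1$. By homogeneity $K$ is non-empty and convex. By the definition of $M$ it is disjoint from the open convex set
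$$U=\{h:\operatorname{ess\,sup}h<1/M\}.$$
Hence there is a continuous linear functional $\Lambda$ with $\Lambda<1$ on $U$ and $\Lambda\ge1$ on $K$. The first inequality makes $\Lambda$ positive, with $\Lambda1\le M$. The second gives $\rho(hP)\le\Lambda h$ for $h\ge0$, because $\rho(hP)\le M\|h\|_\infty$ is finite.

By the decomposition of Yosida and Hewitt (1952), $\Lambda h=P(hG_0)+\Lambda'h$. Here $G_0\ge0$, the functional $\Lambda'$ is positive, and there are sets $B_m$ with $PB_m\to1$ and $\Lambda'1_{B_m}=0$. Property (b) gives
$$\rho(hP)\le\liminf_m\rho(h1_{B_m}P)\le P(hG_0),$$
which is (5.2).

Next we pass to measures that need not have densities. Let $U_m(x)$ be the set on which each of $G_0,f_1,\dots,f_m$ differs from its value at $x$ by less than $1/m$. Let $\mathcal X_0$ consist of those $x$ for which $PU_m(x)>0$ for every $m$. This set is the inverse image of the support of the law of $(G_0,\Phi)$, so it is measurable and $P\mathcal X_0=1$.

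Suppose $\mu=\sum c_i\delta_{x_i}$ is finitely supported in $\mathcal X_0$. The measures $\mu_m=\sum c_iP(\,\cdot\mid U_m(x_i))$ have bounded densities. Their images under $\Phi$ converge weakly to the image of $\mu$, and $\mu_mG_0\to\mu G_0$. Hence $\rho(\mu)\le\mu G_0$.

Any finite $\mu$ carried by $\mathcal X_0$ with $\mu G_0<\infty$ is, in the same sense, a limit of finitely supported measures: use multiples of its empirical measures. The inequality therefore extends to such $\mu$. Put $G=G_0$ on $\mathcal X_0$ and $G=\infty$ elsewhere.

(ii) If $\rho(P)=\infty$, take $Q=P$. Otherwise, for each $j$, choose finitely many $\mu_i$ with $\sum\mu_i\le P$, $0<\rho(\mu_i)<\infty$, and $s=\sum\rho(\mu_i)\ge4^j$. Let $\mu$ equal $s\mu_i/\rho(\mu_i)$ with probability $\rho(\mu_i)/s$. Then
$$\mathbb E\mu\le P,\qquad\rho(\mu)=s,\qquad\mathbb P\{\mu\mathcal X\le2\}\ge\tfrac12 .$$
Apply Lemma 5.1 to $\frac12\mu1\{\mu\mathcal X\le2\}$. The result is a conditioning $Q_j\ll P$ for which $\rho(Q_j)\ge4^j/2$ with probability at least $1/2$.

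Make the $Q_j$ independent, and put
$$Q=(1-\eta)P+\eta\sum_{j\ge1}2^{-j}Q_j .$$
By monotonicity and the Borel–Cantelli lemma, almost surely $\rho(Q)\ge\eta2^{j-1}$ for infinitely many $j$.

(iii) Fix $\mu_1,\dots,\mu_k$ with sum at most $P$. Choose a finite partition on whose cells $\arctan f_1,\dots,\arctan f_m$ oscillate by less than $1/m$. Inside each cell $B$, choose disjoint pieces with $P$-measures $\mu_1B,\dots,\mu_kB$. Let $A_{i,m}$ be the union of the $i$th pieces. The image of $P|_{A_{i,m}}$ converges weakly to the image of $\mu_i$, and property (b) completes the proof. □

The gauge for rates is built from a Poisson process, which makes it homogeneous. For a finite measure $\mu$, let $Z_\mu=\sum\sigma_x\delta_x$. The sum runs over the points of a Poisson process with intensity $\mu$, each point having its own independent sign. For $1<p\le2$ define
$$\omega(\mu)=\mathbb E\|Z_\mu\|,\qquad\rho_p(\mu)=\sup_{t>0}\,\omega(t\mu)^p/t .$$

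Given a law $Q$, let $Y_i=\delta_{\zeta_i}-\delta_{\zeta_i'}$, where all the $\zeta_i,\zeta_i'$ are independent with law $Q$. Call $Q$ *tame* if it integrates each $f\in\mathcal F$ and there is a finite $L$ such that
$$\mathbb P\Big\{\Big\|\sum_{i\le m}Y_i\Big\|>Lm^{1/p}\Big\}\le\frac1{24}\qquad\text{for every }m .$$

**(5.3) Lemma.** *Let $1<p\le2$.*

*(i) The functional $\rho_p$ is a gauge. If $\rho_p(\mu)\le\mu G$ for all $\mu$, then $eG^{1/p}$ is an envelope of type $p$.*

*(ii) If $Q$ is tame and $\|Q\|<\infty$, then $QF_0<\infty$ and $\rho_p(Q)<\infty$.*

*(iii) If every conditioning of $P$ is almost surely tame, there is an envelope $F$ of type $p$ with $PF^p<\infty$.*

*Proof.* (i) Homogeneity is immediate. Monotonicity holds because adding an independent symmetric process cannot decrease an expected norm. For lower semicontinuity, write
$$\omega(\mu)=e^{-\mu\mathcal X}\sum_{m\ge1}\frac1{m!}\int\mathbb E\Big\|\sum_{i\le m}\sigma_i\delta_{x_i}\Big\|\,d\mu^{\otimes m}.$$
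Each integrand is a non-negative lower semicontinuous function of $(\Phi(x_1),\dots,\Phi(x_m))$. The portmanteau theorem and Fatou's lemma give property (b).

For $\mu=\sum\delta_{x_i}$ we have $Z_\mu=\sum W_i\delta_{x_i}$, with the $W_i$ independent, identically distributed, symmetric, and satisfying $\mathbb E|W_i|\ge e^{-1}$. Jensen's inequality gives
$$\mathbb E\Big\|\sum\sigma_i\delta_{x_i}\Big\|\le e\,\omega(\mu)\le e\Big(\sum G(x_i)\Big)^{1/p}.$$

(ii) Lévy's inequality gives $\mathbb P\{\max_{i\le m}\|Y_i\|>Lm^{1/p}\}\le1/12$. Hence $\mathbb P\{\|Y_1\|>Lm^{1/p}\}\le1/m$ for every $m$. Since $p>1$, it follows that $\mathbb E\max_{i\le m}\|Y_i\|\le Cm^{1/p}$. The Hoffmann-Jørgensen inequality (Ledoux and Talagrand 1991, Proposition 6.8) now gives
$$\mathbb E\Big\|\sum_{i\le m}Y_i\Big\|\le6\,\mathbb E\max_{i\le m}\|Y_i\|+6Lm^{1/p}\le Cm^{1/p}.$$
By symmetry and Jensen's inequality,
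$$\mathbb E\Big\|\sum_{i\le m}\sigma_i\delta_{\zeta_i}\Big\|\le\mathbb E\Big\|\sum_{i\le m}Y_i\Big\|+\sqrt m\,\|Q\|\le Cm^{1/p}.$$
The case $m=1$ gives $QF_0<\infty$. Averaging over a Poisson number of terms gives $\omega(tQ)\le Ct^{1/p}$.

(iii) The constant conditioning $Q=P$ gives $PF_0<\infty$. Every conditioning therefore has $\|Q\|\le QF_0<\infty$ almost surely, and hence $\rho_p(Q)<\infty$ almost surely. This excludes case (ii) of Theorem 3.2. Case (i) supplies an integrable $G$, to which part (i) of the lemma applies. □

**Proof of Theorem 2.1**

The implications (iii) ⇒ (i) ⇒ (ii) are immediate.

*(ii) ⇒ (iv).* By Lemma 5.3 it suffices to show that every conditioning is almost surely tame. Suppose some conditioning $Q$ fails to be tame with probability $\gamma>0$. We construct another that defeats every sequence of estimators. As in the lower bounds of Antos and Lugosi (1998), it hides fresh randomness at infinitely many scales.

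Almost surely $Q$ integrates every $f$. When $Q$ is not tame, let $m_j=m_j(Q)$ be the least $m$ for which the inequality defining tameness fails with $L=4^j$. Otherwise put $m_j=1$. Given $Q$, draw independent points $\zeta_{ji}$ from $Q$, for $j\ge1$ and $i\le2m_j$. Define
$$Q'=\sum_{j\ge1}\frac{2^{-j}}{2m_j}\sum_{i\le2m_j}\delta_{\zeta_{ji}},\qquad n_j=2^{j-1}m_j .$$
Then $\mathbb EQ'=P$, and each atom in row $j$ has weight $1/(4n_j)$. Generate a sample from $Q'$ by drawing labels $(j,i)$ independently according to these weights and reporting the corresponding points.

Fix a non-tame value of $Q$. Among the first $n_j$ labels, the expected number in row $j$ is $m_j/2$. With probability at least $1/2$, therefore, at least $m_j$ labels in that row are unused. Select the first $m_j$ of them. Condition on the drawn labels and on all the $\zeta$'s except the selected ones.

Any estimator $\hat Q_{n_j}$ is now fixed, while the selected points remain independent with law $Q$. Two independent choices of those points give errors $\hat Q_{n_j}-Q'$ whose difference is distributed as $(4n_j)^{-1}\sum_{i\le m_j}Y_i$. Consequently, with conditional probability at least $1/48$,
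$$\|\hat Q_{n_j}-Q'\|>\frac{4^jm_j^{1/p}}{8n_j}\ge2^{j-3}n_j^{-\alpha}.$$
For each $j$ this event has unconditional probability at least $\gamma/96$. It therefore occurs for infinitely many $j$ with probability at least $\gamma/96$. Since $n_j\to\infty$, this contradicts (ii) for $Q'$.

*(iv) ⇒ (iii).* Take $G=F^p$, and sample independently from a law $Q$ with $QF^p<\infty$. We use the truncation argument for Banach-valued strong laws (de Acosta 1981). Put $b_k=2^{k/p}$ and $f^{(k)}=f1\{F\le b_k\}$, and let
$$T_k=\max_{n\le2^k}\sup_{\mathcal F}\Big|\sum_{i\le n}\big(f^{(k)}(\xi_i)-Qf^{(k)}\big)\Big|.$$
Symmetrization, Lévy's inequality and the type $p$ inequality give $\mathbb ET_k\le4b_k(QF^p)^{1/p}$. The Efron–Stein inequality gives
$$\sum_k\frac{\operatorname{var}T_k}{b_k^2}\le2\sum_k2^{k(1-2/p)}\,Q\big(F^21\{F\le b_k\}\big)\le C\,QF^p,$$
because $p<2$. Thus $T_k=O(b_k)$ almost surely.

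Since $\sum_k2^kQ\{F>b_k\}<\infty$, eventually the truncation at $b_k$ affects none of the first $2^k$ observations. It changes the centering by at most $2^kQ(F1\{F>b_k\})\le b_kQF^p$. Hence $n\|P_n-Q\|=O(n^{1/p})$ almost surely. □

**Proof of Corollary 2.2**

Put $p=1/(1-\alpha)$ and $r=1/(1-\beta)<p$. For an envelope $F\ge1$, write $\mathcal G=\{f/F\}$. Then $N_2(\varepsilon,Q,\mathcal F)$ is the covering number of $\mathcal G$ at radius $\varepsilon$ in $\mathcal L^2$ of the law with $Q$-density $F^2/QF^2$.

Suppose $F_1\ge1$ has type $p$ and $PF_1^p<\infty$. Take $F=F_1^{p/r}$, so that $PF^r<\infty$. Split any $m$ points according to the sets $\{2^j\le F_1<2^{j+1}\}$. The contraction principle gives
$$\mathbb E\sup_{\mathcal G}\Big|\sum_{i\le m}\sigma_ig(x_i)\Big|\le\sum_{j\ge0}2^{-jp/r}2^{j+1}m^{1/p}\le Cm^{1-\alpha}. \tag{5.4}$$
Let $v(\varepsilon)$ be the largest number of points that $\mathcal G$ shatters with a gap of $\varepsilon$ between the high and low values at each point. On $m$ such points the left side of (5.4) is at least $m\varepsilon/2$, so $v(\varepsilon)\le C\varepsilon^{-1/\alpha}$.

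For classes bounded by 1, Mendelson and Vershynin (2003, Theorem 1) bound the logarithm of every $\mathcal L^2$ covering number by $Cv(c\varepsilon)\log(2/\varepsilon)$, with absolute constants. This proves $\mathrm H(\beta)$.

Conversely, suppose $\mathrm H(\alpha)$ holds. We may enlarge $F$ so that $F\ge1$. Dudley's chaining bound, stopped at radius $m^{-\alpha}$, bounds the left side of (5.4) by
$$C\Big(m^{1-\alpha}+\sqrt m\int_{m^{-\alpha}}^1\varepsilon^{-1/(2\alpha)}d\varepsilon\Big)\le Cm^{1-\alpha}.$$
Take points at which $F$ is finite, ordered so that $F(x_i)$ decreases. Summation by parts and Hölder's inequality give
$$\mathbb E\Big\|\sum\sigma_i\delta_{x_i}\Big\|\le C\sum_iF(x_i)\,i^{-\alpha}\le C\Big(\sum_iF(x_i)^r\Big)^{1/r}\Big(\sum_ii^{-\alpha/\beta}\Big)^\beta .$$
The last series converges, so a multiple of $F$ has type $r$. □

**Proof of Corollary 2.3**

Put $\theta=\alpha/(1-\alpha)=\alpha p$. If $F$ has type $p$ and a set $S$ of $m$ points is shattered, then $m/2\le m^{1/p}\max_SF$. Thus $D=1\vee(2F)^{1/\alpha}$ is a dimension function, and $PF^p<\infty$ implies $PD^\theta<\infty$.

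Conversely, let $D$ be a dimension function and let $Q$ be any law with $QD^\theta<\infty$. Put $A_j=\{2^j\le D<2^{j+1}\}$. Then $QA_j=\eta_j2^{-j\theta}$ with $\eta_j\to0$. For a class of VC dimension at most $d$, where $d\ge1$, the expected supremum of a symmetrized sum over $m$ points is at most $\min\{m,C\sqrt{dm}\}$. This follows by chaining from the entropy bound of Dudley (1978). Symmetrization therefore gives
$$\mathbb E\|P_n-Q\|\le C\sum_{j\ge0}\min\Big\{QA_j,\sqrt{2^jQA_j/n}\Big\}.$$
With $u_j=2^jn^{-1/(1+\theta)}$, it follows that
$$n^\alpha\,\mathbb E\|P_n-Q\|\le C\sum_j(\eta_j+\sqrt{\eta_j})\min\{u_j^{-\theta},u_j^{(1-\theta)/2}\}.$$
Since $0<\theta<1$, the sum of the minima is bounded uniformly in $n$. Each minimum tends to zero as $n\to\infty$, and $\eta_j\to0$, so the right side tends to zero.

By the bounded-differences inequality, $\|P_n-Q\|$ exceeds its mean by $\varepsilon n^{-\alpha}$ with probability at most $\exp(-2\varepsilon^2n^{1-2\alpha})$. Hence $n^\alpha\|P_n-Q\|\to0$ almost surely. If $PD^\theta<\infty$, this applies to almost every value of every conditioning. □

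**Proof of Theorem 2.4**

*Preliminaries.* An envelope of type $p\in\{1,2\}$ satisfies the weighted inequality
$$\mathbb E\Big\|\sum\sigma_ia_i\delta_{x_i}\Big\|\le2\Big(\sum(a_iF(x_i))^p\Big)^{1/p}\qquad\text{for }a_i\ge0. \tag{5.5}$$
For $p=1$ this is trivial. For $p=2$, repeat each $x_i$ a total of $\lfloor Na_i^2\rfloor$ times, divide by $\sqrt N$, and let $N\to\infty$. The central limit theorem and Fatou's lemma give (5.5) with standard Gaussian multipliers and constant 1. Jensen's inequality restores the signs at the cost of a factor $\sqrt{\pi/2}$.

Sudakov's inequality, applied to the Gaussian form, shows that $k$ functions separated by more than $\varepsilon(QF^2)^{1/2}$ in $\mathcal L^2(Q)$ must have $\log k\le A\varepsilon^{-2}$. This holds first for finitely supported $Q$, and then for general $Q$ by the strong law. It gives the covering bound in the theorem.

For a finite measure $\mu$ and a finite measurable function $a\ge0$, put
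$$\Delta(\mu,a)=\inf_\pi\limsup_{t\to\infty}\,t^{-1/p}\,\mathbb E\sup_{\mathcal F}\big|Z_{t\mu}\big(a(f-\pi f)\big)\big|,$$
where $\pi$ runs over maps from $\mathcal F$ to itself with finite range. Lemma 6.1 shows that, when $Q(aF)^p<\infty$, the class $\{af\}$ is good for $Q$ if and only if $\Delta(Q,a)=0$. By the symmetry argument used for $\omega$, the condition $\Delta(\mu,a)=0$ passes to every measure dominated by a multiple of $\mu$.

We need the following closure property.

(5.6) *Let $F$ have type $p$. Suppose $B_m\uparrow B$ and $\Delta(Q|_{B_m},1)=0$ for all $m$. If $a$ vanishes outside $B$ and $Q(aF)^p<\infty$, then $\Delta(Q,a)=0$.*

To prove it, write $a=a'+a''$, where $a'$ is the restriction of $a$ to $B_m\cap\{a\le m\}$. The contraction principle gives $\Delta(Q,a')\le m\Delta(Q|_{B_m},1)=0$. By (5.5), the contribution of $a''$ is at most $4(Q(a''F)^p)^{1/p}$, whatever $\pi$ and $t$ may be. This tends to zero as $m\to\infty$, by dominated convergence.

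*(i) ⇒ (ii).* First choose an envelope $F\ge1$ of type $p$ with $PF^p<\infty$. When $p=2$, every law for which the class is Donsker is tame, so Lemma 5.3 applies. When $p=1$, the strong law under $P$ gives $F_0(\xi_n)/n\to0$ almost surely. Then $PF_0<\infty$ by Borel–Cantelli, and we take $F=1\vee F_0$.

Let $\Sigma$ be the set of laws $Q$ with $QF^p<\infty$ for which $\mathcal F$ is not good. It is Borel by Lemma 6.1. We claim that no random element $Q$ of $\Sigma$ has $\mathbb EQ\ll P$.

Suppose instead that $\mathbb EQ=hP$ with $h$ finite, and put $B_m=\{h\le m\}$. By Lemma 5.1, the random measure $Q|_{B_m}/(2m)$ is dominated by a conditioning $Q'$. Almost surely $Q'F^p<\infty$ and, by (i), $\Delta(Q',1)=0$. Thus, almost surely, $\Delta(Q|_{B_m},1)=0$ for all $m$. Property (5.6) with $a=1$ makes $\mathcal F$ good for $Q$, a contradiction.

Lemma 6.2 now supplies an $H\ge0$ with $PH<\infty$ and $QH=\infty$ for every $Q\in\Sigma$. Assertion (ii) holds with $G=F^p+H$.

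*(i) ⇒ (iii).* With $F$, $H$ and $G$ as above, redefine $F$ to be infinite on the $P$-null set $\{H=\infty\}$. It still has type $p$. Let $Q$ be an arbitrary law and put $B_m=\{G\le m\}$. Each $Q|_{B_m}$ is zero or a multiple of a law that integrates $G$, so $\Delta(Q|_{B_m},1)=0$. The function $a=1/F$ vanishes outside $\bigcup B_m$, and $aF\le1$. By (5.6), the class $\{f/F\}$ is good for $Q$.

*(iii) ⇒ (ii).* The class $\mathcal G=\{f/F\}$ has a constant envelope of type $p$. This is clear for $p=1$. For $p=2$, form the gauge $\rho_2$ for $\mathcal G$. By Lemma 5.3 it is finite at every law. It is also bounded over all laws, because $\rho_2(Q_j)\ge4^j$ for all $j$ would imply $\rho_2(\sum2^{-j}Q_j)=\infty$. Lemma 5.3(i) then gives the constant envelope.

If $QF^p<\infty$, apply (5.6) to $\mathcal G$, with $B_m=\mathcal X$ and $a=F1\{F<\infty\}$. It shows that $\mathcal F$ is good for $Q$. Thus (ii) holds with $G=F^p$.

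Finally, (ii) implies (i) because $\mathbb E\,QG=PG$. □

**Proof of Theorem 2.5**

Assertion (ii) implies (i) because $QF<\infty$ almost surely.

Under any conditioning, the $\mathcal L^1(Q)$ diameter of $\mathcal F$ is at most $2QF_0$, which is almost surely finite. A covering bound $O(\delta^{-V})$ therefore implies $\kappa_V(Q)<\infty$. If (i) holds, Theorem 3.2 gives an integrable $G$ with $\kappa_V(\mu)\le\mu G$ for all $\mu$. Put $F=F_0\vee G$. For $0<\varepsilon\le1$, a family separated by more than $\varepsilon\mu F$ has at most $\varepsilon^{-V}$ members. A maximal such family is a cover, so $\mathcal F$ is Euclidean$(1,V)$ for $F$.

For the last assertion, suppose (ii) fails for every positive integer $V$. Theorem 3.2 gives conditionings $Q_V$ with $\kappa_V(Q_V)=\infty$ almost surely. The conditioning $Q=\sum_V2^{-V}Q_V$ then has $\kappa_V(Q)=\infty$ for every $V$, so it satisfies no polynomial covering bound. □

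## §6. Measurability and null sets

Give $\mathcal X$ a Polish topology that generates its $\sigma$-field, and give its laws the topology of weak convergence.

**(6.1) Lemma.** *Let $p\in\{1,2\}$ and let $F$ be an envelope. If $Q(aF)^p<\infty$, then $\{af\}$ is good for $Q$ if and only if $\Delta(Q,a)=0$. The laws $Q$ with $QF^p<\infty$ for which $\mathcal F$ is not good form a Borel set.*

*Proof.* We use the standard symmetrized criteria for a countable class $\mathcal H$ with envelope in $\mathcal L^p(Q)$ (Giné and Zinn 1984; Ledoux and Talagrand 1991, Chapter 14). Write $S_nh=\sum_{i\le n}\sigma_ih(\xi_i)$. The class is Glivenko–Cantelli if and only if $n^{-1}\mathbb E\sup_{\mathcal H}|S_nh|\to0$. It is Donsker if and only if it is totally bounded in $\mathcal L^2(Q)$ and
$$\lim_{\delta\to0}\limsup_n\,n^{-1/2}\,\mathbb E\sup_{Q(h-h')^2<\delta}|S_n(h-h')|=0 .$$
These criteria involve countably many operations on Borel functions of $Q$. That proves the second assertion.

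Each criterion implies that $\limsup_nn^{-1/p}\mathbb E\sup_{\mathcal H}|S_n(h-\pi h)|$ can be made arbitrarily small by a map $\pi$ with finite range. The converse follows from symmetrization and the limit theorem for finite classes. For $p=2$ it uses the finite-partition criterion for asymptotic tightness (van der Vaart and Wellner 1996, Theorem 1.5.6).

It remains to compare fixed and Poisson sample sizes. For any class, $s_n=\mathbb E\sup|S_nh|$ is non-decreasing and subadditive in $n$. If $N$ is Poisson with mean $n$, then $\mathbb P\{N\ge n\}\ge1/2$ and $s_N\le(1+N/n)s_n$. Hence $s_n/2\le\mathbb Es_N\le2s_n$. □

**(6.2) Lemma.** *Let $\Sigma$ be a Borel set of laws on $\mathcal X$. Suppose no random element $Q$ of $\Sigma$ has $\mathbb EQ\ll P$. Then there is a measurable $H:\mathcal X\to[0,\infty]$ with $PH^2<\infty$ and $QH=\infty$ for every $Q\in\Sigma$.*

*Proof.* Fuglede's modulus is
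$$\operatorname{Mod}_2(\Sigma)=\inf\{PH^2: H\ge0\text{ Borel},\ QH\ge1\text{ for all }Q\in\Sigma\}.$$
Ambrosio, Di Marino and Savaré (2015, Theorem 5.1) proved, for every Souslin set of finite measures on a Polish space, that
$$\operatorname{Mod}_2(\Sigma)^{1/2}=\sup\frac{\mathbb P\{\mu\in\Sigma\}}{(Ph^2)^{1/2}}.$$
The supremum runs over random finite measures $\mu$ with $\mathbb E\mu=hP$ and $h\in\mathcal L^2(P)$, with $0/0=0$.

If the modulus were positive, conditioning one such $\mu$ on the event $\{\mu\in\Sigma\}$ would contradict the hypothesis. So the modulus is zero. Choose $H_j\ge0$ with $PH_j^2\le4^{-j}$ and $QH_j\ge1$ throughout $\Sigma$, and put $H=\sum_jH_j$. □

## REFERENCES

Ambrosio, L., Di Marino, S. and Savaré, G. (2015). On the duality between $p$-modulus and probability measures. *Journal of the European Mathematical Society* 17, 1817–1853.

Antos, A. and Lugosi, G. (1998). Strong minimax lower bounds for learning. *Machine Learning* 30, 31–56.

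Berti, P., Pratelli, L. and Rigo, P. (2004). Limit theorems for a class of identically distributed random variables. *Annals of Probability* 32, 2029–2052.

Bolthausen, E. (1978). Weak convergence of an empirical process indexed by the closed convex subsets of $I^2$. *Z. Wahrscheinlichkeitstheorie verw. Geb.* 43, 173–181.

Davezies, L., D'Haultfœuille, X. and Guyonvarch, Y. (2021). Empirical process results for exchangeable arrays. *Annals of Statistics* 49, 845–862.

de Acosta, A. (1981). Inequalities for $B$-valued random vectors with applications to the strong law of large numbers. *Annals of Probability* 9, 157–161.

Dudley, R.M. (1978). Central limit theorems for empirical measures. *Annals of Probability* 6, 899–929.

Dudley, R.M. (1987). Universal Donsker classes and metric entropy. *Annals of Probability* 15, 1306–1326.

Dudley, R.M., Giné, E. and Zinn, J. (1991). Uniform and universal Glivenko–Cantelli classes. *Journal of Theoretical Probability* 4, 485–510.

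Durst, M. and Dudley, R.M. (1980). Empirical processes, Vapnik–Chervonenkis classes and Poisson processes. *Probability and Mathematical Statistics* 1, 109–115.

Fuglede, B. (1957). Extremal length and functional completion. *Acta Mathematica* 98, 171–219.

Giné, E. and Zinn, J. (1984). Some limit theorems for empirical processes. *Annals of Probability* 12, 929–989.

Giné, E. and Zinn, J. (1991). Gaussian characterization of uniform Donsker classes of functions. *Annals of Probability* 19, 758–782.

Honzlová Exnerová, V., Kalenda, O.F.K., Malý, J. and Martio, O. (2021). Plans on measures and AM-modulus. *Journal of Functional Analysis* 281, 109205.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer-Verlag, Berlin.

Marcus, M.B. (1981). Weak convergence of the empirical characteristic function. *Annals of Probability* 9, 194–201.

Maurey, B. (1974). Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11.

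Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. *Inventiones Mathematicae* 152, 37–55.

Nikishin, E.M. (1970). Resonance theorems and superlinear operators. *Russian Mathematical Surveys* 25(6), 125–187.

Pollard, D. (1986). Rates of uniform almost-sure convergence for empirical processes indexed by unbounded classes of functions. Manuscript, Statistics Department, Yale University.

Talagrand, M. (1987). The Glivenko–Cantelli problem. *Annals of Probability* 15, 837–870.

van der Vaart, A.W. (1996). New Donsker classes. *Annals of Probability* 24, 2128–2140.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer-Verlag, New York.

van Handel, R. (2013). The universal Glivenko–Cantelli property. *Probability Theory and Related Fields* 155, 911–934.

Yosida, K. and Hewitt, E. (1952). Finitely additive measures. *Transactions of the American Mathematical Society* 72, 46–66.

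Zinn, J. (1977). A note on the central limit theorem in Banach spaces. *Annals of Probability* 5, 283–286.
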